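# A Short Self-Contained Proof of Variance Collapse Under Patch-Based Backdoors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Al Masba, Nishino and Liu state that, in a two-layer CNN trained with a patch backdoor, poisoned samples have smaller hidden variance than clean samples and lose more variance across the layer. Their proof imports the training dynamics from a long analysis by Li and Liu. We give a short proof that imports only standard tail bounds, and we improve the variance gap from $\Omega(1/\log d)$ to $\Omega(\log d)$. The statement changes in two places. First, the variance-drop comparison is false as printed. We prove it for the unbiased sample variance, and for the original variance when there are enough poisoned samples. Second, we require the learning rate times the poisoning ratio to be at most half the number of features, which allows every bounded learning rate. This requirement cannot be deleted for the initializations we admit. We do not settle whether it can be deleted for Gaussian initialization.**

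***Index Terms*—Backdoor attacks, variance collapse, feature learning, gradient descent**

## I. Introduction

A patch backdoor teaches a classifier to output a chosen label whenever a fixed trigger appears. Al Masba, Nishino and Liu [1] locate such triggers by searching for the patch that makes hidden representations vary least. Their Theorem 1 supports this method with two claims about a two-layer CNN. The poisoned set has smaller hidden variance than the clean set, and its variance drops further from input to hidden layer.

The variance calculation behind these claims is brief. The difficulty is to show that training learns the features, keeps them bounded, and ignores the noise. For this, [1] invokes a theorem and three lemmas from the 34-page paper of Li and Liu [2]. We replace them with one argument about the **cumulative gradient weight** of a sample. While this weight is small, the noise is frozen. While the noise is frozen, two scalar recursions keep the weight small.

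This paper contributes:

- A complete proof of variance collapse that cites no result about neural network training.
- A gap of $(1-o(1))C$ for $C$ channels, where the argument of [1] gives $\Omega(1/C)$.
- A counterexample to the second claim of [1], and two ways to repair it.

Our proof assumes $\eta\rho\le K/2$, where $\eta$ is the learning rate, $\rho=o(1)$ is the poisoning ratio, and $K$ is the number of features. This assumption is absent from [1]. Sections IV and V explain its role.

## II. Related Work

### A. Theoretical Analyses of Backdoors

The closest work is [1], which uses the backdoor model of [2]. The data model and activation come from Shen, Bubeck and Gunasekar [3], following Allen-Zhu and Li [4]. Granziol [5] also observes reduced variance of poisoned features experimentally. We know of no other proof of the theorem of [1].

### B. Tools for Training Dynamics

Tracking correlations with nearly orthogonal patches is standard [3], [4], and our doubling argument is a form of the tensor power estimate in [4]. Cao et al. [6] control noise through summed loss derivatives, and Chatterji and Long [7] compare these derivatives across samples. Our telescoping sums follow the perceptron argument [8]. Wu et al. [9] find one good iterate by averaging and then prove stability, as we do in our last step.

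### C. Positioning of Our Work

We keep the central observation of [1]: the two sets have nearly equal second moments, and the Cauchy–Schwarz inequality bounds the poisoned mean from below. We write it as one vector identity that serves both layers. The main simplification is in the dynamics. We never determine whether the trigger or a feature is learned first, which channel learns it, or what signs the other channels take.

## III. Methodology

### A. Backdoor Model Specification and Training

All asymptotics are as $d\to\infty$. Put $\Lambda=\log d$, and let $\widetilde O$ hide fixed powers of $\Lambda$.

A sample has a uniform label $y\in\{\pm1\}$ and $\pi$ patches in $\mathbb R^d$:

1) **One feature patch** $yu_k$, with $k$ uniform in $\{1,\dots,K\}$.
2) **One main noise patch** of scale $\sigma_\xi$.
3) **Background noise patches** of scale $\sigma_\xi/\pi$ in the other $\pi-2$ positions.

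A noise patch of scale $\sigma$ has law $\mathcal N(0,\sigma^2I_d/d)$, and all draws are independent. Out of $n$ samples, the attacker picks $n_{po}=\rho n$ uniformly among those labeled $-y^p$. In each, it replaces one background patch by the trigger $v$ and changes the label to $y^p$. These samples form $\mathcal P$, and the rest form $\mathcal C$. Patch positions are the same in all samples. Fixed positions and selection from the non-target class are the conventions used in the proof in [1].

The representation and the network are
$$R_t(x)=\big(\phi(\langle w_c^{(t)},x^p\rangle)\big)_{c\le C,\;p\le\pi},\qquad F_t(x)=\sum_{c,p}R_t(x)_{c,p}.$$
Here $\phi$ is the odd function with $\phi'(z)=\min(z^2,1)$, so $|\phi(z)-z|\le 2/3$. Training is gradient descent on the mean logistic loss with learning rate $\eta$.

The probability in [1] is over the data, and the initialization is left implicit. Following [3, Lemma 1], we call an initialization **admissible** if, for every $e\in\{u_1,\dots,u_K,y^pv/\|v\|\}$,
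$$\max_c\|w_c^{(0)}\|\le2\sigma_0\sqrt d,\qquad \max_c|\langle w_c^{(0)},e\rangle|\le3\sigma_0\sqrt\Lambda,\qquad \max_c\langle w_c^{(0)},e\rangle\ge\frac{\sigma_0}{100}.$$
By a union bound, independent $\mathcal N(0,\sigma_0^2I_d)$ filters fail to be admissible with probability at most $O(d^{-2})+(K+1)\,0.51^C$. For polylogarithmic $K$, this is $O(d^{-2})$ once $C\ge3\log d$.

### B. Theoretical Results

For a set $S$ of $N$ vectors with mean $\bar z$, define
$$\mathrm{Var}(S)=\frac1N\sum_{z\in S}\|z-\bar z\|^2,\qquad \Delta_S(T)=\mathrm{Var}(R_T(S))-\mathrm{Var}(S).$$
Write $a_{ck}=\langle w_c,u_k\rangle$ and $m_k=\sum_c\phi(a_{ck})$. We need three facts about training. Their hypotheses are collected in Condition 1 below.

**Proposition 1.** *Assume Condition 1 and $\eta\rho\le K/2$, and fix an admissible initialization. With probability $1-O(d^{-2})$, the following hold at time $T$:*

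1) *In every training sample, the noise entries of $R_T$ have absolute sum $o(1/C)$.*
2) *$\max_{c,k}|a_{ck}|=\widetilde O(1)$.*
3) *$\min_k m_k\ge(1-o(1))C$.*

**Theorem 1 (Variance collapse).** *Under the same assumptions, with probability $1-O(d^{-2})$ over the data and the poisoned subset,*
$$(1-o(1))\,C\le\mathrm{Var}(R_T(\mathcal C))-\mathrm{Var}(R_T(\mathcal P))\le\widetilde O(1),\tag{1}$$
$$\mathrm{Var}(\mathcal C)-\mathrm{Var}(\mathcal P)=\Theta\Big(\frac1K+\frac{\sigma_\xi^2}{\pi^2}+\frac{\sigma_\xi^2}{n_{po}}\Big).\tag{2}$$
*In particular, $\mathrm{Var}(R_T(\mathcal C))>\mathrm{Var}(R_T(\mathcal P))$. Moreover, $\Delta_{\mathcal P}(T)<\Delta_{\mathcal C}(T)$ whenever*
$$\sigma_\xi^2/\pi^2+\sigma_\xi^2/n_{po}=o(C).\tag{3}$$
*If variances are normalized by $N-1$ instead of $N$, the same statements hold with $\sigma_\xi^2/n_{po}$ deleted from (2) and (3).*

Appendix A proves Theorem 1, and Appendix B proves Proposition 1. For its second claim, [1] assumes
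$$1/K+\sigma_\xi^2/\pi^2=o(1/C).\tag{4}$$
With the unbiased variance, our hypothesis is therefore weaker than (4). The remaining hypotheses are those of the first claim of [1], regrouped.

**Condition 1.**

1) The $u_k$ are orthonormal and orthogonal to $v$, and $\Omega(1)\le\|v\|\le O(\sigma_\xi)$.
2) $C=\Theta(\Lambda)$ and $\eta,K=\widetilde O(1)$.
3) $\sigma_\xi=\omega(1)$ and $\sigma_0\sigma_\xi=o(\Lambda^{-3/2})$.
4) $n\pi^2K=o(\sqrt d)$, $n=\Omega(K\sigma_0^{-3})$, and $n\ge d^{\Omega(1)}$.
5) $\rho=o(1)$ and $\rho K\|v\|^2=\omega(1)$.
6) $T_u\le T\le d^{O(1)}$, where $T_u=\widetilde\Theta\big((K+Ke^{C-2})/(\eta\sigma_0)\big)$.

## IV. Evaluation of the Hypotheses

### A. The Number of Poisoned Samples

The proof in [1] treats the input variances at shared noise positions as equal up to $o(1)$. However, normalization by $N$ biases a sample variance by the factor $1-1/N$. This produces the last term of (2), which can dominate.

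**Proposition 2.** *The second claim of [1, Theorem 1] is false as printed, even for Gaussian initialization and $\eta=1$.*

*Proof.* Rounding up where integers are needed, take $C=3\Lambda$, $K=\Lambda^2$, $T=T_u$, and
$$\sigma_0=d^{-0.05},\quad \sigma_\xi=\|v\|=d^{0.04},\quad \pi=d^{0.05},\quad n=Kd^{0.15},\quad n_{po}=d^{0.075}.$$
Condition 1, (4) and $\eta\rho\le K/2$ all hold. The gap (2) is $\Theta(d^{0.005})$, while the gap (1) is $\widetilde O(1)$. Hence $\Delta_{\mathcal P}(T)>\Delta_{\mathcal C}(T)$ with probability $1-O(d^{-2})$. □

### B. The Learning Rate

The bound $\eta\rho\le K/2$ is automatic if $\eta=O(K)$, or if $\rho\le d^{-\Omega(1)}$. We use it once, to stop the poisoned samples from erasing a learned feature in one step. Appendix C shows that such erasure can occur.

**Proposition 3.** *Without the bound $\eta\rho\le K/2$, there are parameters satisfying Condition 1, (3) and (4), and an admissible initialization, for which $\Delta_{\mathcal P}(T)>\Delta_{\mathcal C}(T)$ with probability $1-O(d^{-2})$.*

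## V. Discussion and Limitations

Apart from the correction forced by Proposition 2, we fall short of the range stated in [1] in one regime, namely $\eta\rho>K/2$. Proposition 3 uses a specially chosen initialization, so it does not refute a statement about Gaussian filters there.

Appendix A does not use the bound on $\eta\rho$. In that regime it still gives a hidden gap of $\Omega(1/C)$ if one grants parts 1 and 2 of Proposition 1 and $\min_km_k=\Omega(1)$. These are estimates of the kind that [1] takes from [2]. We have not verified them for such large steps.

## VI. Conclusion and Future Work

Variance collapse in this model follows from one identity for means and one bound on cumulative gradient weights. The direct proof also enlarges the hidden gap and exposes a missing term in the input gap. It remains to decide whether Gaussian initialization prevents feature erasure at very large learning rates.

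## Appendix

### A. Proof of Theorem 1

**The data.** Condition 1 gives $\sigma_\xi,\|v\|\le1/\sigma_0=O((n/K)^{1/3})=O(d^{1/6})$. Hence $n_{po}\ge n/(K\|v\|^2)\ge d^{\Omega(1)}$. The labels and the poisoned subset are independent of the feature indices and the noise. By Hoeffding's inequality, Gaussian and chi-square tails, and a union bound, the following hold with probability $1-O(d^{-2})$.

- **(E1)** The mean label $\bar y$ of $\mathcal C$ is $o(1)$. In $\mathcal P$, and in each label class of $\mathcal C$, every feature index has frequency $(1\pm d^{-\Omega(1)})/K$.
- **(E2)** Every noise patch $z$ of scale $\sigma$ has $\|z\|^2=\sigma^2(1+O(\sqrt{\Lambda/d}))$. Also $|\langle z,e\rangle|\le4\sigma\|e\|\sqrt{\Lambda/d}$ whenever $e$ is another noise patch, a feature, the trigger, or an initial filter.

Everything below, including Appendix B, is deterministic on this event.

**One identity.** Let $B_1,\dots,B_K$ be vectors of norm $\widetilde O(1)$ with average $\bar B$. Assign $yB_k$ to each sample whose feature patch is $yu_k$. By (E1), up to errors $d^{-\Omega(1)}$, the assigned vectors have the same mean squared norm on both sets, mean $\bar y\bar B$ on $\mathcal C$, and mean $-y^p\bar B$ on $\mathcal P$. Their variances therefore satisfy
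$$\mathrm{Var}_{\mathcal C}-\mathrm{Var}_{\mathcal P}=(1-\bar y^2)\|\bar B\|^2\pm d^{-\Omega(1)}.\tag{5}$$

**The hidden layer.** Variance is additive over positions. The trigger is constant on $\mathcal P$, and noise contributes $o(1/C)$ by Proposition 1. At the feature position, apply (5) to $B_k=(\phi(a_{ck}))_c$. By Cauchy–Schwarz and Proposition 1,
$$\widetilde O(1)\ge\|\bar B\|^2\ge\frac1C\Big(\frac1K\sum_km_k\Big)^2\ge(1-o(1))C.$$
This proves (1).

**The input layer.** By (5) with $B_k=u_k$, the feature position contributes $(1+o(1))/K$ to the gap. By (E2), any $N$ noise patches of scale $\sigma$ have variance
$$\frac1N\sum_i\|z_i\|^2-\frac1{N^2}\sum_{i,j}\langle z_i,z_j\rangle=\sigma^2\Big(1-\frac1N+O\big(\sqrt{\Lambda/d}\big)\Big).$$
So the trigger position contributes $(1+o(1))\sigma_\xi^2/\pi^2$. The remaining positions contribute
$$\Theta(\sigma_\xi^2)\Big(\frac1{n_{po}}-\frac1{n-n_{po}}\Big)\pm d^{-\Omega(1)}.$$
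This proves (2). Since $\Delta_{\mathcal C}-\Delta_{\mathcal P}$ is the gap (1) minus the gap (2), it is positive under (3).

Normalizing by $N-1$ cancels the factor $1-1/N$ and changes (5) by only $\widetilde O(1/n_{po})$. This proves the last assertion. □

### B. Proof of Proposition 1

Let $g(z)=1/(1+e^z)$. Give sample $i$, with training label $y_i$, the weight $q_i=\frac\eta n\,g(y_iF_t(x_i))$. A gradient step is
$$w_c\leftarrow w_c+\sum_{i,p}q_i\,\phi'(\langle w_c,x_i^p\rangle)\,y_ix_i^p.$$
Put $q(t)=\max_iq_i(t)$, and let $\tau\le T$ be the largest time with
$$\sum_{t<\tau}q(t)\le Q:=\sigma_0^2\Lambda^{3/2}.$$
We work at times $t\le\tau$, and show in Step 4 that $\tau=T$.

**Step 1: The noise is frozen.** The patch norms of one sample sum to $O(\sigma_\xi)$. Let $z$ be a noise patch of scale $\sigma$. By (E2) and $n\le\sqrt d$, one step changes $\langle w_c,z\rangle$ by at most
$$q\,\|z\|^2+O\big(nq\,\sigma\sigma_\xi\sqrt{\Lambda/d}\big)=O\big(q\,\sigma\sigma_\xi\sqrt\Lambda\big).\tag{6}$$
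Since $Q\sigma_\xi=o(\sigma_0)$, the initial bound $|\langle w_c,z\rangle|=O(\sigma_0\sigma\sqrt\Lambda)$ persists. Each of these values is $o(1/\Lambda)$, and their sum over the channels and noise patches of one sample is $o(1)$. As $\phi$ is cubic near zero, part 1 holds up to time $\tau$.

Put $b_c=y^p\langle w_c,v\rangle$ and $M=\sum_c\phi(b_c)$. A sample with feature index $k$ has margin $y_iF_t(x_i)$ equal to $m_k+o(1)$ if it is clean, and $M-m_k+o(1)$ if it is poisoned. Let $G_k$ and $H_k$ be the total weights of these two groups, and let $H=\sum_kH_k$. Then $G_k\le\eta$ and $H\le\eta\rho$. Because $\log g$ is 1-Lipschitz, (E1) gives
$$G_k\sim\frac\eta K\,g(m_k),\qquad H_k\sim\frac{\eta\rho}K\,g(M-m_k),\qquad q=O\Big(\frac Kn\Big)\Big(\sum_kG_k+\frac H\rho\Big),\tag{7}$$
where $\sim$ means equality up to a uniform factor $1+o(1)$.

On noise patches, $\phi'=o(\Lambda^{-2})$. Projecting the gradient step and using (E2), we obtain
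$$a_{ck}\leftarrow a_{ck}+(G_k-H_k)\,\phi'(a_{ck})\pm\varepsilon_t,\qquad b_c\leftarrow b_c+\|v\|^2H\,\phi'(b_c)\pm\|v\|\varepsilon_t.\tag{8}$$
The error bound $\varepsilon_t=q(t)\sigma_\xi\Lambda^{-3/2}$ satisfies $\sum_{t<\tau}\varepsilon_t=o(\sigma_0)$. In particular, $b_c\ge-o(1/C)$ and $M\ge-o(1)$ throughout.

**Step 2: The features stay bounded.** Fix $k$. Put $s=G_k-H_k$, $a^\pm=\max(1,\max_c(\pm a_{ck}))$, and $D=a^++a^-$. Initially $D=2$. The errors in (8) add $o(1)$ to $D$ in total, so consider a step without its error.

Suppose $s\ge0$. Then $a^+$ rises by at most $s$, and $a^-$ does not rise. If $a^-\ge1+\eta$, then $a^-$ falls by exactly $s$. So $D$ can rise only when $a^-<1+\eta$, and in that case $m_k\ge D-O(C(1+\eta))$. The rise is at most $G_k=O(\eta e^{-m_k})$.

Symmetrically, if $s<0$, then $D$ can rise only when $-m_k\ge D-O(C(1+\eta))$. The rise is at most $H_k=O(\eta e^{m_k})$.

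Thus every rise is at most $\eta$, and it is $O(\eta/T)$ once $D$ exceeds a threshold $O(C(1+\eta))+\log T$. Hence $D=\widetilde O(1)$, which is part 2 up to time $\tau$.

Let $W_k=\sum_c\phi'(a_{ck})\le C$. Summing (8) over the channels and over any time interval $J\subseteq[0,\tau)$ now gives
$$\sum_JG_kW_k\le C\sum_JH_k+\widetilde O(1).\tag{9}$$

**Step 3: The features and the trigger become active.** We use a doubling estimate. Suppose that $\alpha_0>0$ and, for all $t<t'$,
$$\alpha_t\le1,\qquad \alpha_{t+1}\ge\alpha_t+s_t\phi'(\alpha_t)-e_t,$$
where $0\le s_t\le S$, $e_t\ge0$ and $\sum e_t\le\alpha_0/2$. Then
$$\sum_{t<t'}s_t\le4/\alpha_0+S\log_2(4/\alpha_0).\tag{10}$$
Indeed, $\beta_t=\alpha_0/2+\sum_{r<t}s_r\phi'(\alpha_r)$ satisfies $\beta_t\le\alpha_t$ and $\beta_{t+1}\ge\beta_t+s_t\beta_t^2$. The times with $\beta_t\in[h,2h)$ therefore contribute at most $1/h+S$. Summing over $h=2^j\alpha_0/2\le1$, $j\ge0$, gives (10).

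Put $\delta=C^{-1/3}$. Whenever $\max_ca_{ck}\le\delta$, we have $m_k\le1/3$, and so $G_k-H_k\ge\eta/(3K)$ by (7). Apply (10) to a channel with $a_{ck}^{(0)}\ge\sigma_0/100$. If $\max_ca_{ck}\le\delta$ for all $t<t'$, it follows that $\eta t'=O(K/\sigma_0)+\widetilde O(1)$.

After first exceeding $\delta$, this maximum stays above $\delta/4$. To see this, note that $\eta\rho\le K/2$ gives $H_k\le2/3$, and that $\phi'(a)\le a$ for $a>0$. Apart from errors totaling $o(\delta)$, a step from above $\delta$ therefore retains a third of the maximum, and any other step does not decrease it. This is our only use of $\eta\rho\le K/2$.

Next suppose $\max_cb_c\le\delta$ for all $t<t'$, so that $M\le1/3$. Apply (10) to a channel with $b_c^{(0)}\ge\sigma_0\|v\|/100$. Since $\|v\|^{-2}\le\rho K$, we get
$$\frac1\rho\sum_{t<t'}H=O(K/\sigma_0)+\widetilde O(1).$$
At each of these times, (7) gives two cases for every $k$.

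- If $m_k\ge-1$, then $H_k/\rho=\Omega(\eta/K)$.
- If $m_k<-1$, then $G_k=\Omega(\eta/K)$. Also $W_k\ge1$, because $W_k<1$ would force $|m_k|\le1/3$.

In both cases $\eta/K=O(H_k/\rho+G_kW_k)$. Summing over $k$ and $t<t'$ and using (9) gives $\eta t'=O(CK/\sigma_0)+\widetilde O(1)$. By (8), once $\max_cb_c$ exceeds $\delta$, it stays above $\delta/4$.

For large $d$ we have $(\delta/4)^2\ge1/C$. Hence there is a time $t_1$ with $\eta t_1=O(CK/\sigma_0)+\widetilde O(1)$ such that
$$\min_kW_k\ge\frac1C\quad\text{and}\quad\sum_c\phi'(b_c)\ge\frac1C\qquad\text{for }t_1\le t\le\tau.\tag{11}$$

**Step 4: The cumulative weight is small.** For $t_1\le t\le\tau$, (8) and (11) give
$$M\ge\sum_cb_c-C\ge\frac{\|v\|^2}C\sum_{t_1\le r<t}H(r)-C-o(1).$$
Since $m_k=\widetilde O(1)$, (7) shows that $H\le\eta\rho/T$ once the last sum exceeds a threshold $\widetilde O(\|v\|^{-2})=\widetilde O(\rho)$. The step that crosses the threshold adds at most $\eta\rho$. This gives the first bound below, and (9) and (11) give the second:
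$$\sum_{t_1\le t<\tau}H=\widetilde O(\rho),\qquad\sum_{t_1\le t<\tau}G_k=\widetilde O(1).\tag{12}$$
Use $q\le\eta/n$ before $t_1$, and (7) and (12) afterward. As $K/n=O(\sigma_0^3)$ and $n\ge d^{\Omega(1)}$,
$$\sum_{t<\tau}q(t)\le O\Big(\frac{CK}{n\sigma_0}\Big)+\widetilde O\Big(\frac1n\Big)=O(C\sigma_0^2)+o(n^{-2/3})=o(Q).$$
One more step adds at most $\eta/n=o(Q)$. By maximality, $\tau=T$. This proves parts 1 and 2.

**Step 5: The final margin is large.** Since $e^C\ge d^{\Omega(1)}$, Condition 1 gives $T\ge2t_1$ and $T\ge d^{\Omega(1)}$. Fix $k$. By (12), the quantity $U=\max(G_k,H_k)$ is $\widetilde O(1/T)$ at some time before $T$. We show that it stays this small.

Let $V=\min(G_k,H_k)$, and suppose $U\le1/C$. First take a step of (8) without its errors, holding the noise entries fixed. Then $M$ does not decrease, and $m_k$ moves in the direction of $G_k-H_k$ by at most $C(U-V)$. So the larger of $G_k,H_k$ does not increase. The smaller becomes at most
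$$Ve^{C(U-V)}\le U,$$
because $xe^{-Cx}$ is increasing on $[0,1/C]$.

By (6) and (8), the omitted terms change each margin by $O(q\sigma_\xi^2\Lambda^{3/2})$. Over all steps these changes total $O(\sigma_0^2\sigma_\xi^2\Lambda^3)=o(1)$. By induction, $U$ grows by a factor of at most $1+o(1)$ overall, and in particular it remains below $1/C$.

Thus $G_k(T)=\widetilde O(1/T)$. By (7) and $T\ge T_u$,
$$1+e^{m_k}\ge\eta T\,\Lambda^{-O(1)}\ge e^C\Lambda^{-O(1)}.$$
Hence $m_k\ge C-O(\log\Lambda)$, which is part 3. □

### C. Proof of Proposition 3

This example is not needed for Theorem 1. Rounding where necessary, take
$$n=d^{1/4},\quad T=d^{1/50},\quad C=\Lambda/100,\quad K=\Lambda^4,\quad\pi=\Lambda^2,$$
$$\sigma_\xi=\Lambda,\quad\sigma_0=\Lambda^{-5},\quad\rho=1/\Lambda,\quad\|v\|=1,\quad\eta=K\lambda,\quad\lambda=\Lambda^{9.5}.$$
Condition 1, (3) and (4) hold. For $\theta\in[1,2]$, set $w_1^{(0)}=\sigma_0(\theta\sum_ku_k+y^pv)$. Set the other filters to zero, where they remain. This initialization is admissible.

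Here $\sum_{t<T}q\le\eta T/n=\widetilde O(d^{-0.23})$, so Step 1 applies up to time $T$. By (E2) and (6), all noise correlations are $O(d^{-1/5})$, as is $\sum_t\varepsilon_t$. For three steps, each pair $(a_{1k},b_1)$ therefore stays within $d^{-\Omega(1)}$ of the orbit of $(\theta\sigma_0,\sigma_0)$ under the $\widetilde O(1)$-Lipschitz map
$$a\mapsto a+\lambda\big((1-\rho)g(\phi(a))-\rho h\big)\phi'(a),\qquad b\mapsto b+K\lambda\rho h\,\phi'(b),$$
where $h=g(\phi(b)-\phi(a))$. Along this orbit,
$$a^{(1)}\sim\frac{\theta^2}{2\sqrt\Lambda},\qquad b^{(1)}\sim b^{(2)}\sim\frac{\Lambda^{2.5}}2,\qquad a^{(2)}\sim\frac{\theta^4}8\lambda\rho,\qquad a^{(3)}=\Big(\frac{\theta^4}8-1+o(1)\Big)\lambda\rho.$$
By continuity, some $\theta\in[1,2]$, independent of the data, gives $a^{(3)}=-1/(2\lambda)$.

While $|a_{1k}|\le1/\lambda$, (7) gives $0\le G_k-H_k\le\lambda$. Apart from errors, a negative coordinate then moves toward zero without crossing it. A positive coordinate of size $O(d^{-1/5})$ gains only $O(T\lambda d^{-2/5})=o(d^{-1/5})$ in total. By induction, $|a_{1k}|\le1/\lambda$ from time 3 to time $T$.

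Thus $\mathrm{Var}(R_T(\mathcal C))=O(\lambda^{-6})=o(1/K)$. The input gap (2) does not depend on training and is $\Omega(1/K)$. Therefore $\Delta_{\mathcal P}(T)>\Delta_{\mathcal C}(T)$. □
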